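# Karush–Kuhn–Tucker Systems: An Elementary Proof of the Error Bound under 2-Regularity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Izmailov and Solodov showed that 2-regularity of a smooth reformulation of a Karush–Kuhn–Tucker (KKT) system at a solution yields a local error bound, provided the data are sufficiently smooth. They deduced this from a general distance estimate for singular equations. We give a short direct proof from the mean value inequality, l'Hôpital's rule and compactness of the unit sphere, under slightly weaker smoothness assumptions. When the reformulation is also continuously differentiable, the same computation and the implicit function theorem show that 2-regularity is necessary for the bound. We include a complete proof of the application to a class of Newton-type methods at weakly regular solutions.

**Key words.** KKT system, 2-regularity, error bound, active constraints, Newton method.

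**AMS subject classifications.** 90C30, 65K05.

## 1 Introduction

Given $\Phi:\mathbf R^n\to\mathbf R^n$ and a differentiable $G:\mathbf R^n\to\mathbf R^m$, the *KKT system* in the unknown $z=(x,\mu)\in\mathbf R^n\times\mathbf R^m$ is

$$
\Psi(z):=\Phi(x)-(G'(x))^{\rm T}\mu=0,\qquad \mu\ge0,\quad G(x)\ge0,\quad \langle\mu,G(x)\rangle=0. \tag{1.1}
$$

Such systems express first-order conditions for variational inequalities and, when $\Phi$ is a gradient, for optimization problems.

The central result of Izmailov and Solodov [8] is an error bound near a 2-regular solution of (1.1) [8, Theorem 2.1]. It allows them to identify the active constraints by the technique of Facchinei, Fischer and Kanzow [5]. At weakly regular solutions, this leads to superlinearly convergent methods [8, Theorem 4.1]. The bound itself is obtained by invoking [6, Theorem 4], a part of the theory of 2-regular mappings with Lipschitzian derivatives [6, 7].

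Our purpose is to show that the bound needs none of that theory. If it fails along a sequence, then any limiting direction of that sequence violates the definition of 2-regularity. This is proved in Section 2. Sections 3 and 4 derive the convergence theorem along the lines of [8], with every step proved, so that both theorems of [8] rest on standard analysis alone. Section 5 compares the argument with earlier ones.

Our notation follows [8]. Norms are Euclidean norms and the induced matrix norms, and $E$ is the identity matrix. The directional derivative of a mapping $F$ at $z$ along $h$ is $F'(z;h)$. The subvector of $y$ indexed by $J$ is $y_J$. Throughout, $\bar z=(\bar x,\bar\mu)$ is a fixed solution of (1.1). Strict complementarity is never required.

## 2 The Error Bound

Let

$$
\varphi(a,b)=2ab-(\min\{0,a+b\})^2,\qquad
S(z)=\big(\Psi(z),\ \varphi(\mu_1,G_1(x)),\ \ldots,\ \varphi(\mu_m,G_m(x))\big).
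$$

The function $\varphi$ equals $2ab$ when $a+b\ge0$, and $-(a^2+b^2)$ otherwise. It therefore vanishes exactly when $\min\{a,b\}=0$, and the zeroes of $S$ are the solutions of (1.1).

Suppose that $S$ is differentiable near $\bar z$. Let $P$ be any projector whose kernel is $\operatorname{im}S'(\bar z)$, for instance the orthogonal one. Thus $PS'(\bar z)=0$. Our smoothness assumption is the following.

**(A)** *$S$ is differentiable near $\bar z$, $PS'$ has a directional derivative at $\bar z$ along every direction, and for some $L>0$ we have $\|PS'(z)\|\le L\|z-\bar z\|$ for all $z$ near $\bar z$.*

The smoothness required in [8, Section 2] implies (A), since there $PS'$ is Lipschitzian on a whole neighborhood of $\bar z$.

In terms of the data, (A) holds if $\Phi'$ and $G''$ are Lipschitzian near $\bar x$ and directionally differentiable at $\bar x$, and in particular if $\Phi\in C^2$ and $G\in C^3$. Indeed, the entries of $S'$ are built from those of $\mu$, $\Phi'$, $G$, $G'$ and $G''$ by linear combinations, products and $\min\{0,\cdot\}$. These operations preserve both properties.

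Put

$$
q(h)=(PS')'(\bar z;h)h,\qquad h\in\mathbf R^{n+m}.
$$

**Definition 2.1** ([8]) The mapping $S$ is *2-regular* at $\bar z$ if $h=0$ is the only solution of $S'(\bar z)h=0$, $q(h)=0$.

**Theorem 2.1** *Let $\bar z$ be a solution of* (1.1) *at which* (A) *holds and $S$ is 2-regular. Then there is $M>0$ such that, for all $z$ near $\bar z$,*

$$
\|z-\bar z\|\le M\big(\|(E-P)S(z)\|+\|PS(z)\|^{1/2}\big) \tag{2.1}
$$

*and*

$$
\|z-\bar z\|\le M\|S(z)\|^{1/2}. \tag{2.2}
$$

**Proof.** Consider any sequence $z^k=\bar z+t_kh^k$ with $t_k\to0+$, $\|h^k\|=1$ and $h^k\to h$. For large $k$, we have $\|PS'\|\le Lt_k$ on the closed ball of radius $t_k$ around $\bar z$. The mean value inequality then gives

$$
\|PS(z^k)-PS(\bar z+t_kh)\|\le Lt_k^2\|h^k-h\|=o(t_k^2).
$$

Hence, by l'Hôpital's rule in each component, and since $PS(\bar z)=0$ and $PS'(\bar z)=0$,

$$
\lim_{k\to\infty}\frac{PS(z^k)}{t_k^2}
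=\lim_{t\to0+}\frac{PS(\bar z+th)}{t^2}
=\lim_{t\to0+}\frac{PS'(\bar z+th)h}{2t}
=\frac{q(h)}2. \tag{2.3}
$$

Suppose that (2.1) fails for every $M$ and every neighborhood. Then there are $z^k\to\bar z$, with $t_k=\|z^k-\bar z\|>0$, such that

$$
(E-P)S(z^k)=o(t_k),\qquad PS(z^k)=o(t_k^2).
$$

Along a subsequence, $h^k=(z^k-\bar z)/t_k$ tends to a unit vector $h$. Adding the two relations gives $S'(\bar z)h=\lim S(z^k)/t_k=0$. The second relation and (2.3) give $q(h)=0$. This contradicts 2-regularity and proves (2.1).

Finally, $\|S(z)\|\le\|S(z)\|^{1/2}$ near $\bar z$, so (2.1) implies (2.2) after enlarging $M$. ∎

This completes the proof of [8, Theorem 2.1]. The rest of the section records a by-product of (2.3), which is not needed later.

**Proposition 2.1** *Let* (A) *hold, and let $S$ be continuously differentiable near $\bar z$. Then 2-regularity of $S$ at $\bar z$, the local bound* (2.1) *and the local bound* (2.2) *are equivalent.*

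**Proof.** It remains to show that (2.2) fails without 2-regularity. In that case, by positive homogeneity, some unit vector $h$ satisfies $S'(\bar z)h=0$ and $q(h)=0$.

The mapping $(E-P)S$ takes values in $\operatorname{im}S'(\bar z)$. Its derivative at $\bar z$ is $S'(\bar z)$, which maps onto that space. By the implicit function theorem, its zero set is, near $\bar z$, a $C^1$ manifold whose tangent space at $\bar z$ is $\ker S'(\bar z)$. This set therefore contains points $z^k=\bar z+t_kh^k$ with $t_k\to0+$, $\|h^k\|=1$ and $h^k\to h$. By (2.3), $S(z^k)=PS(z^k)=o(t_k^2)$, which rules out (2.2). ∎

Under the assumptions of Proposition 2.1, the comparison with the natural residual

$$
R(z)=\big(\Psi(z),\ \min\{\mu_1,G_1(x)\},\ \ldots,\ \min\{\mu_m,G_m(x)\}\big)
$$

requires no computation of $q$ (cf. [8, Proposition 2.3]). The two expressions for $\varphi$ show that $(\min\{a,b\})^2\le|\varphi(a,b)|$; see [11] for growth comparisons of this kind. Thus the local bound $\|z-\bar z\|\le M\|R(z)\|$, which characterizes semistability [2, 8], implies (2.2) and hence 2-regularity. The converse is false.

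**Example 2.1** Let $n=m=1$, $\Phi(x)=x^2$, $G\equiv1$ and $\bar z=0$. Near the origin, $S(z)=(x^2,2\mu)$ and $R(z)=(x^2,\mu)$. So (2.2) holds, while the bound in terms of $R$ fails along $\mu=0$.

## 3 Identification of Active Constraints

The index sets attached to $\bar z$ are

$$
I=\{i\mid G_i(\bar x)=0\},\quad I_0=\{i\in I\mid\bar\mu_i=0\},\quad I_+=I\setminus I_0,\quad N=\{1,\ldots,m\}\setminus I.
$$

Let $\rho:\mathbf R_+\to\mathbf R$ satisfy $\rho(0)=0$, with $\rho(t)\to0$ and $\rho(t)/\sqrt t\to+\infty$ as $t\to0+$. This covers both choices made in [8], which for small $t>0$ are $-1/\log t$ and $t^\theta$ with $0<\theta<1/2$. As in [5, 8], set

$$
\hat I(z)=\{i\mid G_i(x)\le\rho(\|S(z)\|)\},\qquad
\hat I_0(z)=\{i\in\hat I(z)\mid\mu_i\le\rho(\|S(z)\|)\}.
$$

**Proposition 3.1** *Let $\Phi$ be continuous and $G$ continuously differentiable near $\bar x$, and let* (2.2) *hold near $\bar z$. Then $\hat I(z)=I$ and $\hat I_0(z)=I_0$ for all $z$ near $\bar z$.*

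**Proof.** Let $g$ be one of the $2m$ functions $z\mapsto G_i(x)$, $z\mapsto\mu_i$, and let $C$ be a Lipschitz constant for it near $\bar z$. If $g(\bar z)>0$, then $g(z)>\rho(\|S(z)\|)$ near $\bar z$, because the right-hand side tends to zero. If $g(\bar z)=0$, then near $\bar z$

$$
g(z)\le C\|z-\bar z\|\le CM\|S(z)\|^{1/2}\le\rho(\|S(z)\|).
$$

So the test $g(z)\le\rho(\|S(z)\|)$ selects exactly the functions that vanish at $\bar z$. ∎

## 4 Convergence of the Newton-Type Methods

Write $w=(x,\mu_I)$, $\bar w=(\bar x,\bar\mu_I)$ and $p=|I_0|$. For $p\times p$ matrices $A$ and $B$, let

$$
F_{A,B}(w)=\begin{pmatrix}\Phi(x)-(G_I'(x))^{\rm T}\mu_I\\ AG_{I_0}(x)+B\mu_{I_0}\\ G_{I_+}(x)\end{pmatrix}. \tag{4.1}
$$

Since $G_I(\bar x)=0$ and $\bar\mu_{I_0\cup N}=0$, we have $F_{A,B}(\bar w)=0$ for all $A$ and $B$. The next definition and algorithm are those of [8].

**Definition 4.1** The solution $\bar z$ is *weakly regular* if $F'_{A,B}(\bar w)$ is nonsingular for at least one pair $(A,B)$.

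**Algorithm 4.1** The input is a pair of $m\times m$ matrices $(A_0,B_0)$, a rule for extracting square submatrices, and a point $z^0$.

*Initialization step.* Form (4.1) with $\hat I(z^0)$ and $\hat I_0(z^0)$ in the roles of $I$ and $I_0$. Take for $A$ and $B$ the submatrices of $A_0$ and $B_0$ of the required size given by the rule.

*Main step.* Apply Newton's method to $F_{A,B}(w)=0$, starting from the corresponding components of $z^0$. Extend each iterate $w^k$, $k\ge1$, to $z^k$ by setting the remaining multipliers to zero.

**Theorem 4.1** *Let $\Phi\in C^1$ and $G\in C^2$ near $\bar x$. Let $\bar z$ be a weakly regular solution of* (1.1) *near which* (2.2) *holds. Then for Lebesgue almost every $(A_0,B_0)$ there is a neighborhood of $\bar z$ from which Algorithm 4.1 is well defined and converges to $\bar z$ superlinearly. The rate is quadratic if $\Phi'$ and $G''$ are Lipschitzian near $\bar x$.*

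**Proof.** By Proposition 3.1, the algorithm uses the true sets $I$ and $I_0$ when $z^0$ is close to $\bar z$.

We first show that $\Delta(A,B)=\det F'_{A,B}(\bar w)$ is nonzero for almost every $(A_0,B_0)$. For $p=0$ this is weak regularity itself, so let $p\ge1$. Then $p$ rows of the Jacobian are linear in $(A,B)$ and the others are constant. Hence $\Delta$ is a homogeneous polynomial of degree $p$.

Choose $(A_*,B_*)$ with $\Delta(A_*,B_*)\ne0$. This number is the coefficient of $s^p$ in $\Delta(A+sA_*,B+sB_*)$. So the closed set $\{\Delta=0\}$ meets each line parallel to $(A_*,B_*)$ in at most $p$ points, and it is null by Fubini's theorem. There are finitely many ways to extract submatrices. Therefore, for almost every $(A_0,B_0)$, all of them give $\Delta(A,B)\ne0$.

Fix such $A$ and $B$, and let $F=F_{A,B}$. Near $\bar w$, the inverse $F'(w)^{-1}$ exists and is bounded. The Newton successor $w^+$ of $w$ satisfies

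$$
w^+-\bar w=F'(w)^{-1}\big(F(\bar w)-F(w)-F'(w)(\bar w-w)\big).
$$

By the mean value inequality, the right-hand side is $o(\|w-\bar w\|)$, and it is $O(\|w-\bar w\|^2)$ if $F'$ is Lipschitzian. In a small ball around $\bar w$, each step thus at least halves the error. The iterates stay in that ball and converge at the stated rates. Since $\bar\mu_N=0$, we have $\|z^k-\bar z\|=\|w^k-\bar w\|$ for $k\ge1$. ∎

By Theorem 2.1, the hypothesis (2.2) holds whenever (A) and 2-regularity do.

## 5 Comparison with Other Arguments

The derivation in [8] rests on [6, Theorem 4]. That theorem estimates the distance to a zero set which may be larger than a point, so it also asserts the existence of zeroes of a singular equation near approximate ones. For (1.1), Definition 2.1 makes $\bar z$ isolated, and no existence statement is needed.

Our proof replaces the general theorem by the single limit (2.3). It uses no fixed-point, covering or implicit function theorem. Beyond (A), it uses only the identity $PS'(\bar z)=0$ about $P$, and it needs the Lipschitz estimate for $PS'$ only relative to $\bar z$. It does not recover the results of [6] for nonisolated solutions.

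Normalizing a sequence that violates a bound and passing to a limiting direction is a classical device. It underlies the graphical derivative criterion for strong subregularity [4, Section 4E] and its Hölder version, due to Kruger, López, Yang and Zhu [9, Proposition 3.4 and Corollary 3.5]. These are the closest arguments that we know. They measure the whole residual with one exponent, and they leave a generalized derivative to be computed in each application. Here the two parts of the residual are scaled differently, and (2.3) performs that computation. The splitting into a first-order and a second-order part goes back to Tret'yakov [10] and Avakov [1].

The results of [8] were extended to mixed complementarity problems in [3]. To our recollection, the necessity of 2-regularity for a bound of the form (2.1) is noted there, and we claim no priority for that part of Proposition 2.1. We did not have the full texts of [3, 6] at hand. Our comparison is therefore with the derivation given in [8], and estimates akin to (2.3) may well occur within the longer arguments of [6, 7].

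In Sections 3 and 4, the identification idea belongs to [5], and the use of the determinant as a polynomial belongs to [8]. The simplification of the passage from 2-regularity and weak regularity to superlinear convergence lies in the proof of Theorem 2.1.
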